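\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\kk}{\mathbf{k}}

\title{On the stagnation of one-level restricted additive Schwarz methods for periodic Maxwell problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study the one-level restricted additive Schwarz method (RAS), with exact local solvers, for the positive definite curl-curl equation with periodic boundary conditions. There are $n^d$ congruent subdomains, $d=2,3$, each with a fixed mesh and overlap. Under an algebraic condition on the data of one subdomain, and for large $n$, the RAS iteration diverges for every positive damping and GMRES needs at least $cn^2$ steps to halve the worst residual. Conjugate gradients halve the error in $O(n)$ steps with the classical additive preconditioner, or with no preconditioner.

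We verify the condition for the original method of Cai and Sarkis with one layer of overlap, applied to the constant coefficient Yee scheme on a square grid cut into $m_1\times m_2$ blocks, whenever $2\le m_1<m_2$. For boxes in two and three dimensions, with overlap narrower than a subdomain, we verify it for generic periodic meshes and for generic periodic coefficients. Summing the local corrections near cross points restores an $O(n\log n)$ bound.

\medskip
{\bf Keywords:} Restricted Additive Schwarz, Maxwell Equations, GMRES, Lower Bounds.
\end{abstract}

\section{Introduction}

Cai and Sarkis \cite{CS} obtained RAS from the classical additive Schwarz method (AS) by keeping, at each unknown, only the correction of the subdomain that owns it. This saves communication and usually saves iterations as well. It also destroys symmetry, and with it the standard Schwarz theory \cite{TW}. One would hope that, on standard symmetric positive definite model problems, GMRES with RAS is at least never much slower than conjugate gradients (CG) with AS. We show that this hope fails for Maxwell's equations, already for constant coefficients on a uniform periodic grid.

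Let us recall what is known. Frommer and Szyld \cite{FS} proved convergence of RAS for M-matrices. Efstathiou and Gander \cite{EG} explained its speed by identifying it with the parallel Schwarz iteration. Cai, Dryja and Sarkis \cite{CDS} recovered symmetry by means of harmonic overlaps. Two-level RAS converges when the coarse space is built from enough local eigenvectors \cite{SMS,NP}. On the negative side, RAS need not be a contraction in the energy norm \cite{KSA}, although this alone does not prevent fast convergence of GMRES. For curl-curl problems the theory of AS is well developed \cite{Toselli,PZ,LXZ}. Restricted variants are used in large computations \cite{BDGST}, and versions with impedance conditions are analyzed in \cite{CGSY}. We know of no earlier result in which RAS loses a power of the number of subdomains against AS for these equations.

Our starting point is the paper of Galvis \cite{Galvis}, who seeks an abstract comparison of restricted and classical methods. For the Poisson equation he introduces the operator
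\begin{equation}\label{galvis}
a(FE^{T,b}\varphi,\psi)=\sum_\ell\int_{D_\ell}\nabla\varphi_\ell\cdot\nabla\psi ,
\end{equation}
where $\varphi_\ell$ is the Dirichlet projection of $\varphi$ on an overlapping subdomain and $D_\ell$ is the original subdomain. This operator glues local gradients, whereas scalar RAS glues local functions. We observe that gluing gradients is exactly what RAS for the curl-curl equation does to a gradient field in the static limit. The glued field need not be a gradient, and on long waves it can contain a first order term $-\bb\operatorname{div}u$. We call $\bb$ the \emph{drift}. None of the estimates of \cite{Galvis} is used below.

In this paper we take $n^d$ subdomains on a torus and keep the mesh, coefficients and overlap of a subdomain fixed. We give an algebraic condition on these data under which the eigenvalues of RAS fill a wide double sector with vertex at the origin. For large $n$ and each $k$ there is then an initial error that no Krylov method based on the RAS operator reduces, in $k$ steps, below the fraction
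\[
1-Ck/n^2
\]
of its size (Theorem \ref{main}). In two dimensions GMRES therefore needs a number of steps proportional to the number of unknowns, while unpreconditioned CG needs only the square root of that number. The condition holds in the following cases.
\begin{itemize}
\item The method of \cite{CS} with one layer of algebraic overlap, for the Yee scheme with unit coefficients on a square grid and $m_1\times m_2$ blocks, $m_1\neq m_2$, $m_i\ge2$ (Theorem \ref{caisarkis}).
\item Boxes in two or three dimensions with off-centre product weights, for the same scheme and almost every aspect ratio (Theorem \ref{boxes}(a)).
\item Boxes extended by the same number of layers on all sides, fewer than the width of a box, with Boolean weights. Here we need a generic periodic Yee mesh, or N\'ed\'elec elements with generic periodic matrix coefficients (Theorem \ref{boxes}(b),(c)).
\end{itemize}
The lower bound concerns the worst initial vector, periodic boundary conditions and methods without a coarse space. Its constants depend on the subdomain data, and we do not estimate how large $n$ must be. We make no claim about centred boxes on a uniform mesh with constant coefficients.

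Section \ref{sec:frame} sets up the problem. Section \ref{sec:as} recalls the bound for AS and transfers it to a restricted method modified near cross points. Section \ref{sec:lower} proves the lower bound for a general restricted method. Section \ref{sec:drift} expresses its hypothesis through the drift, and Section \ref{sec:examples} verifies it in the cases above.

\section{A periodic edge element framework}\label{sec:frame}

Let $d\in\{2,3\}$. In direction $i$ take a mesh of $\mathbb R$ with a node at $0$, period $L_i$ and $m_i$ intervals per period, and form the product mesh. The subdomains $D_\ell$, $\ell\in\mathbb Z^d$, are the translates of $D_0=\prod_i[0,L_i)$. \emph{Periodic} means invariant under these translations.

We store lowest order edge element fields as circulations along edges. Let $\G$ and $\R$ be the incidence matrices of the gradient and the curl, so that $\R\G=0$. Let $M$ and $W$ be the edge and face mass matrices of periodic, bounded, symmetric and uniformly positive definite coefficients $\varepsilon$ and $\mu^{-1}$. When $d=2$ the faces are the mesh cells and $\mu$ is scalar. Exact integration gives the N\'ed\'elec method. By the \emph{Yee scheme} we mean vertex quadrature with $\varepsilon=\mu=1$. Put
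\[
K=\R^TW\R,\qquad A=K+\gamma M,\qquad \gamma=\beta/n^2,
\]
with $\beta>0$ fixed. We solve $Au=f$ on the torus with $n$ subdomains in each direction, and write $\|u\|_a^2=u^TAu$. After a dilation by $1/n$, this discretizes
\[
\curl\mu^{-1}\curl u+\beta\varepsilon u=f
\]
on a fixed torus, with subdomains of diameter proportional to $1/n$.

Let $\mathcal E_0$ be a finite set of edges, $\mathcal E_\ell$ its translates, and $V_\ell$ the space of fields supported on $\mathcal E_\ell$. Let $\chi_0\ge0$ be a diagonal matrix supported on $\mathcal E_0$ whose translates satisfy $\sum_\ell\chi_\ell=I$. With $P_\ell$ the $A$-orthogonal projection on $V_\ell$, the AS and RAS preconditioned operators are
\[
P_{add}=\sum_\ell P_\ell,\qquad T^\gamma=\sum_\ell\chi_\ell P_\ell .
\]
These operators have finite range and commute with the translations. They act on all fields of the infinite mesh, and for large $n$ their restrictions to the torus are the usual Schwarz operators. We write $T_n$ for $T^{\beta/n^2}$ on the torus.

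We call $(M,W,\mathcal E_0,\chi_0)$ the \emph{data}. Positive constants $c,C$ depend only on the data and on $\beta$.

A finitely supported curl-free field is the gradient of a finitely supported nodal function. Hence $V_\ell\cap\ker\R=\G Q_\ell$ for a space $Q_\ell$ of such functions. Let $V_\ell'$ be the $M$-orthogonal complement of $\G Q_\ell$ in $V_\ell$. Define $X_\ell\rho\in\G Q_\ell$ and $Z^\gamma_\ell g\in V_\ell'$ by
\[
(\G\psi)^TMX_\ell\rho=\psi^T\rho\quad(\psi\in Q_\ell),\qquad
v^TAZ^\gamma_\ell g=v^Tg\quad(v\in V_\ell').
\]

\begin{lemma}[Static limit]\label{static}
The matrices $P_\ell$ and $T^\gamma$ extend analytically to $\gamma=0$, and
\begin{equation}\label{T0}
T^0=X\G^TM+ZK,\qquad X=\sum_\ell\chi_\ell X_\ell,\quad Z=\sum_\ell\chi_\ell Z^0_\ell .
\end{equation}
The entries of $T^0$ are rational functions of those of $M$, $W$ and $\chi_0$, with no poles where $M$ and $W$ are positive definite.
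\end{lemma}

\begin{proof}
The spaces $\G Q_\ell$ and $V_\ell'$ are $A$-orthogonal, and $A\G=\gamma M\G$. Thus $P_\ell=X_\ell\G^TM+Z^\gamma_\ell A$. Since $K$ is positive definite on $V_\ell'$, the matrix $Z^\gamma_\ell$ is analytic at $\gamma=0$. The space $Q_\ell$ does not depend on $M$ or $W$, and $V_\ell'$ is the image of a fixed complement of $\G Q_\ell$ under $I-X_\ell\G^TM$. This gives the last statement.
\end{proof}

\begin{remark}[Gluing of gradients]
By \eqref{T0}, $T^0\G\varphi=\sum_\ell\chi_\ell\G\varphi_\ell$, where $\varphi_\ell$ is the Dirichlet projection of $\varphi$ on $Q_\ell$. Testing with a gradient gives the edge element form of \eqref{galvis}.
\end{remark}

\section{Classical additive method and summation at cross points}\label{sec:as}

We have $cn^{-2}I\le A\le CI$. Every local inverse is therefore bounded below by $C^{-1}I$, and $\lambda_{\min}(P_{add})\ge cn^{-2}$. The colouring argument \cite[Chapter 2]{TW} gives $\lambda_{\max}(P_{add})\le C$. Thus Chebyshev polynomials $p_k$ of degree $k$, with $p_k(0)=1$, satisfy
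\begin{equation}\label{cheb}
\|p_k(P_{add})\|_a\le2e^{-ck/n}.
\end{equation}
The same holds with $A$ in place of $P_{add}$. So CG halves the energy error in $O(n)$ steps, with or without AS.

A small change of weights passes this bound to a restricted method. The argument rests on the known fact that RAS reads only boundary values; see \cite{CGKV} and compare \cite{CDS}. Let $\Gamma$ be the set of edges that, for some $\ell$, lie outside $\mathcal E_\ell$ and are coupled by $A$ to an edge of $\mathcal E_\ell$. Put $\widetilde\chi_\ell=1$ on $\Gamma\cap\mathcal E_\ell$ and $\widetilde\chi_\ell=\chi_\ell$ elsewhere. A weight changes only at an edge that carries boundary data for one subdomain and belongs to at least two others.

\begin{theorem}\label{cure}
The operator $\widetilde T=\sum_\ell\widetilde\chi_\ell P_\ell$ has real positive eigenvalues, and
\[
\|(I-\widetilde T)p_k(\widetilde T)\|_a\le Cne^{-ck/n}.
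\]
Hence GMRES for $\widetilde T$, in the energy or the Euclidean norm, reaches a relative tolerance $\tau$ in $O(n\log(n/\tau))$ steps.
\end{theorem}

\begin{proof}
If $u$ vanishes on $\Gamma$, then $P_\ell u$ is the truncation of $u$ to $\mathcal E_\ell$, and so $\widetilde Tu=u$. Every field in the range of $\widetilde T-P_{add}$ vanishes on $\Gamma$. Thus $(I-\widetilde T)\widetilde T=(I-\widetilde T)P_{add}$, and by induction
\[
(I-\widetilde T)p(\widetilde T)=(I-\widetilde T)p(P_{add})
\]
for every polynomial $p$. Taking the minimal polynomial of $P_{add}$ locates the eigenvalues. By Lemma \ref{static} the Euclidean norm of $\widetilde T$ is bounded, so $\|I-\widetilde T\|_a\le Cn$. Now use \eqref{cheb}. A change to the Euclidean norm costs another factor $Cn$.
\end{proof}

\section{Lower bounds using the symbol}\label{sec:lower}

We use the Bloch decomposition, as in local Fourier analysis of Schwarz smoothers \cite{LFA}.

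\subsection{The characteristic polynomial}

A field has \emph{frequency} $\xi\in\mathbb R^d$ if its values in $D_\ell$ are $e^{\ii\xi\cdot\ell}$ times its values in $D_0$. These fields form a space of dimension $J=d\,m_1\cdots m_d$, with the values in $D_0$ as coordinates. For $\zeta=(\xi,\sigma)\in\mathbb R^{d+1}$, let $T(\zeta)$ be the matrix of $T^{\beta\sigma^2}$ on this space. Then $T_n$ is the direct sum of the matrices $T(\xi,1/n)$ over $\xi\in(2\pi/n)\mathbb Z^d$ modulo $2\pi$. Write
\[
f(\lambda,\zeta)=\det(\lambda-T(\zeta))=\sum_{j=0}^Jf_j(\zeta)\lambda^j .
\]
The coefficients are analytic near $\zeta=0$.

\begin{lemma}\label{orders}
For $1\le j\le d$ we have $f_{d-j}(\zeta)=O(|\zeta|^{2j-1})$.
\end{lemma}

\begin{proof}
In this proof all operators denote their matrices at frequency $\xi$. At $\xi=0$, take the gradients of the $d$ coordinate functions and subtract their $M$-orthogonal projections on the periodic gradients. We obtain a $d$-dimensional space $\mathcal H$ on which $\R u=0$ and $\G^*Mu=0$. By \eqref{T0}, $T(0)$ vanishes on $\mathcal H$. So $d$ singular values of $T(\zeta)$ are $O(|\zeta|)$.

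The operator $\mathcal L=M^{-1}K+\G\G^*M$ is non-negative and self-adjoint in the $M$ inner product. Its Rayleigh quotient on $\mathcal H$ is $O(|\xi|^2)$, so it has at least $d$ eigenvalues of that order. The range of $\G$ is invariant under $\mathcal L$, and the eigenvalues there are the nonzero eigenvalues of $\G^*M\G$. At $\xi=0$ the kernel of $\G^*M\G$ consists of the constants. Hence all but at most one of these eigenvalues stay away from zero for small $\xi$.

It follows that $d-1$ orthogonal eigenvectors with eigenvalues $O(|\xi|^2)$ lie in the complement $\ker\G^*M$. On their span, $T(\xi,0)u=ZM\mathcal Lu=O(|\xi|^2|u|)$. Also $T(\zeta)-T(\xi,0)=O(\sigma^2)$. So $d-1$ singular values of $T(\zeta)$ are $O(|\zeta|^2)$.

Up to sign, $f_{d-j}$ is a sum of minors of order $J-d+j$. Each is bounded by the product of the $J-d+j$ largest singular values, which is $O(|\zeta|\,|\zeta|^{2(j-1)})$.
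\end{proof}

Since $T^0$ is real, $f_j(-\xi,0)=\overline{f_j(\xi,0)}$. Thus there are a real number $q_0$, a real linear form $q_1$ and a real cubic form $q_3$ such that
\begin{equation}\label{forms}
\begin{gathered}
f_d(\xi,0)=q_0+O(|\xi|),\qquad f_{d-1}(\xi,0)=\ii q_1(\xi)+O(|\xi|^2),\\
f_{d-2}(\xi,0)=\ii q_3(\xi)+O(|\xi|^4).
\end{gathered}
\end{equation}

\begin{definition}
The data are \emph{unstable} if $q_0\ne0$, $q_1\not\equiv0$, and $q_3$ does not vanish identically on $\ker q_1$.
\end{definition}

\begin{remark}[Instability is an algebraic condition]\label{algebraic}
Write $q_1(\xi)=v\cdot\xi$. Let $\Phi$ be the sum of the squared coefficients of the cubic form $q_0\,q_3(|v|^2\xi-(v\cdot\xi)v)$. The data are unstable exactly when $\Phi\ne0$. By Lemma \ref{static}, for fixed $\mathcal E_0$ the function $\Phi$ is rational and continuous in $M$, $W$ and $\chi_0$.
\end{remark}

\subsection{Eigenvalues near the origin}

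Introduce the double sector
\[
S_r=\{z\in\mathbb C:\ |z|\le r,\ |\im z|\ge\tfrac12|\re z|\}.
\]

\begin{lemma}\label{sector}
For unstable data there are $r,\eta_0,C_1>0$ with the following property. For each $\lambda\in S_r\setminus\{0\}$ there is $\xi(\lambda)\in\mathbb R^d$, $|\xi(\lambda)|\le1$, such that $T(\zeta')$ has an eigenvalue within $C_1\eta$ of $\lambda$ whenever
\[
|\zeta'-(\xi(\lambda),0)|\le\eta\le\eta_0|\lambda| .
\]
\end{lemma}

\begin{proof}
Choose $e,e'\in\mathbb R^d$ with $q_1(e)=0$ and $q_3(e)=q_1(e')=q_0$. Write $\lambda=t^3z$ with $t>0$ and $|z|=1$, so that $|\im z|\ge1/\sqrt5$. For real $x,y$ in a bounded set put
\[
\xi=t^3xe'+t^2y^{1/3}e,\qquad\zeta=(\xi,0).
\]
By \eqref{forms} and Lemma \ref{orders}, uniformly in $x,y,z$,
\begin{align}
f&=q_0t^{3d}z^{d-2}\big(z^2+\ii xz+\ii y+O(t)\big),\label{scaled}\\
\lambda\partial_\lambda f-(d-2)f&=q_0t^{3d}z^{d-1}\big(2z+\ii x+O(t)\big).\label{scaled2}
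\end{align}
The real linear map $\mathcal A(x,y)=\ii xz+\ii y$ has an inverse bounded by a constant $C_0$ independent of $z$. The equation $f=0$ reads $(x,y)=-\mathcal A^{-1}(z^2+O(t))$. For small $t$ the right side is a continuous map of the disc of radius $2C_0$ into itself. Brouwer's theorem gives a solution, which defines $\xi(\lambda)$.

At this solution the real part of the bracket in \eqref{scaled} gives $1-2(\im z)^2-x\im z=O(t)$. Hence $\im(2z+\ii x)=1/\im z+O(t)$. By \eqref{scaled2}, for small $t$,
\begin{equation}\label{simple}
|\partial_\lambda f(\lambda,\zeta)|\ge\tfrac12|q_0|t^{3d-3}.
\end{equation}

Let $\eta_0\le1$. The segment from $\zeta$ to $\zeta'$ lies within $Ct^2$ of the origin. By Lemma \ref{orders} and analyticity, $|\nabla f_{d-j}|\le Ct^{4j-4}$ on it. Therefore
\[
|\lambda|^{d-j}|f_{d-j}(\zeta')-f_{d-j}(\zeta)|\le C\eta\,t^{3d-4+j}\le C\eta\,t^{3d-3},\qquad1\le j\le d.
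\]
The terms of degree at least $d$ obey the last bound as well. Thus $|f(\lambda,\zeta')|\le C\eta t^{3d-3}$, and $\partial_\lambda f$ changes by at most $C\eta t^{3d-6}\le C\eta_0t^{3d-3}$. For small $\eta_0$, \eqref{simple} gives $|f/\partial_\lambda f|\le C\eta$ at $(\lambda,\zeta')$. Finally, $\partial_\lambda f/f$ is the sum of $(\lambda-\lambda')^{-1}$ over the $J$ roots $\lambda'$. So one root lies within $J|f/\partial_\lambda f|$ of $\lambda$.
\end{proof}

\subsection{Polynomials on a net of the double sector}

The next lemma is a sampling inequality in the spirit of those for Bargmann--Fock spaces \cite{SW}. The weight is chosen to cope with the two gaps of $S_r$.

\begin{lemma}\label{net}
Let $\Sigma\subset\mathbb C$ be finite, and let every point of $S_r$ lie within $\eta$ of $\Sigma$. If $\deg p\le k$ and $p(0)=1$, then
\[
\max_\Sigma|p|\ge1-850\,k\eta^2/r^2 .
\]
\end{lemma}

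\begin{proof}
Let $k\ge1$ and $\alpha=17k/r^2$. We may assume $50\alpha\eta^2<1$. For $z=x+\ii y$ put
\[
\varphi(z)=\re z^2+10\operatorname{dist}(z,\mathcal G)^2,\qquad\mathcal G=\{|y|\le|x|/2\}.
\]
This equals $x^2-y^2$ on $\mathcal G$ and $3x^2-8|xy|+7y^2$ elsewhere. Hence $\frac12|z|^2\le\varphi\le10|z|^2$. The function $|p|e^{-\alpha\varphi}$ attains its maximum $m\ge1$ at some point $z_0$.

We first show that $z_0\in S_r$. If $z_0\neq0$, the maximum principle for $p(z)/z^k$ outside the circle of radius $|z_0|/5$ gives
\[
me^{\alpha|z_0|^2/2}\le|p(z_0)|\le5^kme^{2\alpha|z_0|^2/5}.
\]
So $\alpha|z_0|^2\le10k\log5<17k$, and $|z_0|<r$. On $\mathcal G$ our function is the modulus of the nonconstant entire function $pe^{-\alpha z^2}$. Thus $z_0$ is not interior to $\mathcal G$.

Let $z_*$ be a point of $\mathcal G$ nearest to $z_0$, and put $q(z)=z^2-z_0^2+20\,\overline{(z_0-z_*)}\,(z-z_0)$. Then
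\begin{equation}\label{semi}
\varphi(z)\le\re z^2+10|z-z_*|^2=\varphi(z_0)+\re q(z)+10|z-z_0|^2 .
\end{equation}
The entire function $h=pe^{-\alpha q}/p(z_0)$ therefore satisfies $h(z_0)=1$ and $|h(z)|\le e^{10\alpha|z-z_0|^2}$. In particular $h'(z_0)=0$. On the disc $10\alpha|z-z_0|^2\le1$ we have $|h-1|\le4$, and the Schwarz lemma improves this to $|h-1|\le40\alpha|z-z_0|^2$. Take $\lambda\in\Sigma$ within $\eta$ of $z_0$. By \eqref{semi} and $\varphi(\lambda)\ge0$,
\[
|p(\lambda)|=|h(\lambda)|\,me^{\alpha(\varphi(z_0)+\re q(\lambda))}
\ge(1-40\alpha\eta^2)e^{-10\alpha\eta^2}\ge1-50\alpha\eta^2 .\qedhere
\]
\end{proof}

\subsection{General restricted methods}

Call a norm \emph{invariant} if it comes from an inner product preserved by the subdomain translations. Examples are the energy norm, the Euclidean norm, and the Euclidean norm of $Au$.

\begin{theorem}[Stagnation]\label{main}
For unstable data there are $c,C,n_0>0$ such that the following holds for $n\ge n_0$.
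\begin{enumerate}
\item $T_n$ has an eigenvalue with real part at most $-c$. Hence it is not non-negative in any inner product, and $I-\omega T_n$ has spectral radius at least $1+c\omega$ for every $\omega>0$.
\item For each $k$ and each invariant norm there is a real vector $e_0\ne0$ in the range of $T_n$ such that
\[
\|p(T_n)e_0\|\ge\Big(1-\frac{Ck}{n^2}\Big)\|e_0\|
\]
for all real polynomials $p$ with $\deg p\le k$ and $p(0)=1$.
\end{enumerate}
In particular full GMRES, with RAS as left or right preconditioner, needs at least $cn^2$ steps to halve the residual for some right hand side.
\end{theorem}

\begin{proof}
In Lemma \ref{sector} we may assume $C_1\eta_0\le1/2$. Fix $R$ so that every ball of radius $(R-1)/n$ contains at least $4J$ nonzero points of $(2\pi/n)\mathbb Z^d$. Put $\eta=R/n$, and let $n$ be so large that $\eta<\min(1,\eta_0r)$. Choose a maximal $3C_1\eta$-separated subset of $\{z\in S_r:|z|\ge\eta/\eta_0\}$, and call its points $z_j$ targets.

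A nonzero lattice frequency $\xi$ \emph{serves} $z_j$ if $|\xi-\xi(z_j)|\le(R-1)/n$. In that case $|\xi|<\pi$, and $T(\xi,1/n)$ has an eigenvalue within $C_1\eta$ of $z_j$. Since the targets are separated, a frequency serves at most $J$ of them. Say that a pair $\{\xi,-\xi\}$ serves a target if one of its members does. Each pair serves at most $2J$ targets, and each target is served by at least $2J$ pairs. By Hall's marriage theorem we can assign distinct pairs to the targets.

We obtain unit eigenvectors $v_j$ of $T_n$, with eigenvalues $\lambda_j\neq0$ and $|\lambda_j-z_j|\le C_1\eta$. All the vectors $v_j,\overline{v_j}$ have different frequencies, so they are orthonormal. Every point of $S_r$ lies within $(\eta_0^{-1}+4C_1)\eta$ of some $\lambda_j$. Applying this to $re^{3\pi\ii/4}$ proves the first statement.

For the second we use the minimax argument for normal matrices \cite{GG,Joubert}. For a probability vector $(\tau_j)$ put $e_0=\sum_j(\tau_j/2)^{1/2}(v_j+\overline{v_j})$. This is a real unit vector in the range of $T_n$, and
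\[
\|p(T_n)e_0\|^2=\sum_j\tau_j|p(\lambda_j)|^2 .
\]
The right side is convex in $p$ and linear in $\tau$, which ranges over a compact simplex. By the minimax theorem there is a $\tau$ for which its infimum over $p$ equals $\inf_p\max_j|p(\lambda_j)|^2$. Lemma \ref{net} now gives the bound.

For left preconditioning take $e_0$ as the initial preconditioned residual. For right preconditioning take it as the initial error and use the Euclidean norm of $Au$.
\end{proof}

\begin{remark}[Other boundary conditions]
Consider a bounded box of $n^d$ subdomains, and any operator $T$ whose rows agree with those of $T^{\beta/n^2}$ outside a fixed number of boundary layers. Restrict to the box a Bloch eigenvector with $\re\lambda\le-c$. For $k\le cn$ steps the boundary does not influence the central subdomain. Hence, for unstable data and large $n$,
\[
\|(I-\omega T)^k\|_2\ge cn^{-d/2}(1+c\omega)^k,\qquad k\le cn .
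\]
So the stationary iteration amplifies some errors exponentially in $n$, whatever the boundary condition. We prove the GMRES bound only on the torus.
\end{remark}

\section{The drift of a restricted method}\label{sec:drift}

In this section we consider the Yee scheme and divide circulations by edge lengths, which conjugates $T^\gamma$ by a diagonal matrix. Let $\partial_i$ be the difference quotient from nodes to intervals in direction $i$. Adjoints and means refer to the lengths of the intervals and of the dual intervals. Then $\nabla=(\partial_i)_i$ and
\begin{equation}\label{hodge}
\begin{gathered}
(\curl^*\curl u)_i=\sum_{j\ne i}\partial_j^*(\partial_ju_i-\partial_iu_j),\\
(\curl^*\curl u+\nabla\nabla^*u)_i=\Big(\partial_i\partial_i^*+\sum_{j\ne i}\partial_j^*\partial_j\Big)u_i .
\end{gathered}
\end{equation}
After absorbing the diagonal masses into $X$ and $Z$, equation \eqref{T0} becomes
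\[
T^0u=\mathcal B(\curl^*\curl u,\nabla^*u),\qquad\mathcal B(g,\rho)=Zg+X\rho .
\]

A \emph{source} is a periodic pair $(g,\rho)$ with $\nabla^*g=0$. We denote its means by $\bar g\in\mathbb R^d$ and $\bar\rho\in\mathbb R$. For a source, $\mathcal B(g,\rho)=\sum_\ell\chi_\ell w_\ell$, where $w_\ell\in V_\ell$ solves
\begin{equation}\label{local}
\curl^*\curl w_\ell=g\ \text{ on }\mathcal E_\ell,\qquad\nabla^*w_\ell-\rho\perp Q_\ell .
\end{equation}
The sources form a space of dimension $J+1$. By \eqref{hodge}, the map $u\mapsto(\curl^*\curl u,\nabla^*u)$ on periodic fields has the constant fields as its kernel. Counting dimensions, its range consists of all sources with zero means.

Let $\mathcal S$ be the space of sources for which $\mathcal B(g,\rho)$ is a constant field. Its dimension is at least $d+1$. We call the data \emph{regular} if the only element of $\mathcal S$ with zero means is zero. The means are then coordinates on $\mathcal S$. We define the matrix $\CC$ and the \emph{drift} $\bb$ by
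\begin{equation}\label{defdrift}
\mathcal B(g,\rho)=\CC\bar g+\bb\bar\rho\qquad\text{for }(g,\rho)\in\mathcal S .
\end{equation}

\begin{lemma}\label{criterion}
Regular Yee data are unstable if and only if $\bb$ and $\CC\bb$ are linearly independent.
\end{lemma}

\begin{proof}
If $u$ is periodic and $T^0u$ is constant, regularity shows that $u$ is constant and $T^0u=0$. So $0$ is a semisimple eigenvalue of $T(0)$, with the constants as eigenspace. Let $\Pi(\xi)$ be the spectral projection of $T(\xi,0)$ for its $d$ eigenvalues near $0$. The projection $\Pi(0)$ annihilates the range of $T(0)$, hence $\mathcal B(g,\rho)$ for every source with zero means. Applying it to \eqref{defdrift} gives
\[
\bb=\Pi(0)X1,\qquad\CC a=\Pi(0)Za\quad\text{for constant fields }a .
\]

Next we construct plane waves. On pairs of nodal and interval functions of frequency $\xi_i$, the operator
\[
\begin{pmatrix}0&\ii\partial_i^*\\-\ii\partial_i&0\end{pmatrix}
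\]
is self-adjoint and analytic in $\xi_i$. At $\xi_i=0$ its kernel consists of the constant pairs. The compression of its derivative to this kernel is $L_i^{-1}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By Rellich's theorem it has an analytic eigenvalue $k_i=\xi_i/L_i+O(\xi_i^2)$, with an analytic eigenvector $(\phi_i,\psi_i)$ equal to $(1,1)$ at $\xi_i=0$. Thus $\partial_i\phi_i=\ii k_i\psi_i$ and $\partial_i^*\psi_i=-\ii k_i\phi_i$.

Put $\kk=(k_i)_i$, $\phi=\prod_i\phi_i$ and $(Ua)_i=a_i\psi_i\prod_{j\ne i}\phi_j$ for $a\in\mathbb C^d$. By \eqref{hodge},
\[
\nabla^*Ua=-\ii(\kk\cdot a)\phi,\qquad\curl^*\curl Ua=U\big(|\kk|^2a-(\kk\cdot a)\kk\big).
\]
For small $\xi$, $\Pi U$ maps $\mathbb C^d$ onto the range of $\Pi$. In this basis $T(\xi,0)$ has the matrix
\[
\Lambda=(\Pi U)^{-1}\Pi\,T(\xi,0)\,U
=\big(-\ii\bb+O(|\kk|)\big)\kk^T+|\kk|^2\big(\CC+O(|\kk|)\big).
\]
The first term has rank at most one. So the trace of $\Lambda$ is $-\ii\bb\cdot\kk+O(|\kk|^2)$, and the sum of its principal minors of order two is
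\[
\ii|\kk|^2\big(\kk\cdot\CC\bb-(\kk\cdot\bb)\operatorname{tr}\CC\big)+O(|\kk|^4).
\]
For $d=3$ its determinant is $O(|\kk|^5)$. Now $f(\lambda,\xi,0)$ is $\det(\lambda-\Lambda)$ times an analytic factor that does not vanish at the origin. Therefore $q_0\ne0$ and, with $\kk_0=(\xi_i/L_i)_i$,
\[
q_1=q_0\,\kk_0\cdot\bb,\qquad
q_3=q_0|\kk_0|^2\big(\kk_0\cdot\CC\bb-(\kk_0\cdot\bb)\operatorname{tr}\CC\big).
\]
The lemma follows.
\end{proof}

\section{Restricted methods that stagnate}\label{sec:examples}

\subsection{The method of Cai and Sarkis}

Let $d=2$ and take a uniform Yee mesh with cells of size $h_1\times h_2$. Each node carries the two edges that start at it. Subdomain $0$ owns the edges carried by the nodes $(i,j)$ with $0\le i<m_1$ and $0\le j<m_2$. As in \cite{CS}, $\mathcal E_0$ consists of the owned edges and their neighbours in the graph of $A$, and $\chi_0$ is the indicator of the owned edges.

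\begin{theorem}\label{caisarkis}
Let $m_1,m_2\ge2$. These data are unstable if and only if
\begin{equation}\label{shape}
h_1^2\,\frac{m_1(2m_1+1)}{3m_1+2}\ne h_2^2\,\frac{m_2(2m_2+1)}{3m_2+2}.
\end{equation}
In particular Theorem \ref{main} applies if $h_1=h_2$ and $m_1\ne m_2$, and also if $m_1=m_2$ and $h_1\ne h_2$.
\end{theorem}

\begin{proof}
We compute with circulations. Let $w_1(i,j)$ and $w_2(i,j)$ be the values on the horizontal and vertical edges starting at $(i,j)$. The circulation around cell $(i,j)$ is
\[
(\R w)(i,j)=w_1(i,j)+w_2(i+1,j)-w_1(i,j+1)-w_2(i,j).
\]
Two edges are neighbours when they share a cell. So $\mathcal E_0$ consists of all edges of the cells $(i,j)\ne(-1,-1)$ with $-1\le i<m_1$ and $-1\le j<m_2$. It contains every edge at an owned node, and every other node is joined to infinity by edges outside $\mathcal E_0$. Hence $Q_0$ is the space of functions on the owned nodes.

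Take $(g,\rho)\in\mathcal S$ and let $w$ be its local solution on $\mathcal E_0$. On the owned edges $w_1=a_1$ and $w_2=a_2$ are constant, and $\mathcal B(g,\rho)=(a_1/h_1,a_2/h_2)$. Since $\nabla^*g=0$, we have $g=\curl^*\Psi/(h_1h_2)$ for a cell function $\Psi$ satisfying
\[
\Psi(i-m_1,j)=\Psi(i,j)+\alpha_1,\qquad\Psi(i,j-m_2)=\Psi(i,j)+\alpha_2 .
\]
The constants $\alpha_1,\alpha_2$ are related to the mean of $g$ by
\begin{equation}\label{gbar}
h_1h_2\,\bar g=\Big(-\frac{\alpha_2}{m_2h_2},\ \frac{\alpha_1}{m_1h_1}\Big).
\end{equation}
By \eqref{local}, $\R w-\Psi$ has no jump across any edge of $\mathcal E_0$. After adding a constant to $\Psi$, we have $\R w=\Psi$ on every cell that has an edge in $\mathcal E_0$.

Put $i_*=m_1-1$ and $j_*=m_2-1$. The cells with exactly one edge in $\mathcal E_0$ give
\begin{align*}
w_2(m_1,j)&=\alpha_1-\Psi(0,j),&&-1\le j\le j_*,\\
w_1(i,m_2)&=\Psi(i,0)-\alpha_2,&&-1\le i\le i_*,\\
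w_2(-1,j)&=\Psi(i_*-1,j)+\alpha_1,&&0\le j\le j_*,\\
w_1(i,-1)&=-\Psi(i,j_*-1)-\alpha_2,&&0\le i\le i_* .
\end{align*}
For $0\le i<i_*$ and $0\le j<j_*$, the cells of the block then give, in this order,
\[
\Psi(i,j)=0,\quad\Psi(i_*,j)=\alpha_1-a_2,\quad\Psi(i,j_*)=\alpha_2+a_1,\quad\Psi(i_*,j_*)=0 .
\]
In the column $i=-1$ we have $w_1(-1,m_2)=2\alpha_1-\alpha_2-a_2$ and
\[
w_1(-1,j)-w_1(-1,j+1)=\Psi(i_*,j)+\Psi(i_*-1,j)+2\alpha_1-a_2,\qquad0\le j\le j_* .
\]
Summing from the top, and treating the row $j=-1$ in the same way, we find
\begin{equation}\label{collar}
\begin{aligned}
w_1(-1,j)&=(m_2-j)(3\alpha_1-2a_2)+\alpha_1+a_1,&&0\le j\le j_*,\\
w_2(i,-1)&=-(m_1-i)(3\alpha_2+2a_1)-\alpha_2+a_2,&&0\le i\le i_* .
\end{aligned}
\end{equation}
The remaining cell $(-1,-1)$ gives $w_2(0,-1)-w_1(-1,0)=\alpha_1+\alpha_2$, that is,
\begin{equation}\label{corner}
(3m_2+2)\alpha_1+(3m_1+2)\alpha_2=(2m_2+1)a_2-(2m_1+1)a_1 .
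\end{equation}

Suppose that $\bar g=0$, so that $\alpha_1=\alpha_2=0$. Sum $\rho=\nabla^*w$ over the owned nodes and use \eqref{collar} to get
\[
m_1m_2\,\bar\rho=-h_1^{-2}m_2(m_2+1)a_2-h_2^{-2}m_1(m_1+1)a_1 .
\]
By \eqref{corner}, $(a_1,a_2)$ is a multiple of $(2m_2+1,2m_1+1)$. If also $\bar\rho=0$, then $a_1=a_2=0$, and so $\Psi$, $w$, $g$ and $\rho$ vanish. Thus the data are regular. Taking $\bar\rho=1$ instead, we see that $\bb$ is a nonzero multiple of
\[
\big((2m_2+1)/h_1,\ (2m_1+1)/h_2\big).
\]

Finally take $\bar g=\bb$ and $\bar\rho=0$, so that $\CC\bb=(a_1/h_1,a_2/h_2)$. This vector is a multiple of $\bb$ exactly when the right side of \eqref{corner} vanishes. By \eqref{gbar}, the left side vanishes exactly when \eqref{shape} fails. Lemma \ref{criterion} gives the result. The special cases follow because $m(2m+1)/(3m+2)$ is strictly increasing.
\end{proof}

\subsection{Overlapping boxes in two and three dimensions}

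Let $I_i\supset[0,L_i]$ be an interval made of mesh intervals, and let $\mathcal O_0=\prod_iI_i$. Let $\mathcal E_0$ consist of the edges in $\mathcal O_0$ that are not contained in its boundary. Then $Q_0$ consists of the functions on the interior nodes.

We use product weights $\prod_i\chi^i(x_i)$, evaluated at edge midpoints. Each $\chi^i$ is non-negative and its translates by $L_i\mathbb Z$ sum to one. It vanishes outside the interior of $I_i$ and at the midpoints of the first and last mesh intervals of $I_i$. Define the \emph{offset}
\[
\theta_i=\Big\langle\sum_{j\in\mathbb Z}j\,\chi^i(x_i-jL_i)\Big\rangle ,
\]
where $\langle\cdot\rangle$ is the mean over the midpoints of the mesh intervals of $I_i$, weighted by length. The \emph{Boolean} choice is $\chi^i=1_{[0,L_i)}$ with $I_i=[-\delta_i^-,L_i+\delta_i^+]$ and $0<\delta_i^\pm\le L_i$. It has
\[
\theta_i=(\delta_i^+-\delta_i^-)/|I_i| .
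\]

We first need the scalar method in a nonempty subset of the variables. Let $\Delta=\sum_j\partial_j^*\partial_j$ in these variables. Let $\Delta_\ell$ be its Dirichlet restrictions to the boxes, and put $B=\sum_\ell\chi_\ell\Delta_\ell^{-1}$, with the weights now evaluated at nodes.

\begin{lemma}\label{scalar}
On periodic nodal functions, $\ker B\Delta$ consists of the constants, and the range of $B\Delta$ is the kernel of a probability vector $\pi$. Moreover $\pi(B1)>0$ and $B$ is injective.
\end{lemma}

\begin{proof}
We have $I-B\Delta=\sum_\ell\chi_\ell H_\ell$, where $H_\ell$ is discrete harmonic extension. This is a stochastic matrix, and we take for $\pi$ an invariant probability vector.

Suppose that a fixed vector $\varphi$ attains its maximum at $x$. Then $H_\ell\varphi(x)=\max\varphi$ for some $\ell$ with $\chi_\ell(x)>0$. By the maximum principle $H_\ell\varphi=\max\varphi$ at all interior nodes. By periodicity this holds for all $\ell$, so $\varphi$ is constant. The statement on the range follows by dimension.

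Next, $B1>0$ by the maximum principle. If $B\rho=0$, write $\rho=\bar\rho+\Delta\varphi$. Applying $\pi$ gives $\bar\rho=0$. Then $\varphi$ is constant and $\rho=0$.
\end{proof}

We now dilate the axes, keeping the weights attached to the mesh points. This changes $L=(L_1,\dots,L_d)$ and preserves the offsets.

\begin{lemma}\label{limit}
Consider the Yee scheme, and suppose that $\theta_i\ne0$. For some $L$, the kernel of $\mathcal B$ on sources is spanned by a single source, and this source has $\bar\rho\ne0$ and $\bar g_i\ne0$.
\end{lemma}

\begin{proof}
Let $i=1$ and $L=(1,1/s,\dots,1/s)$. In this proof the $\partial_j$ refer to the meshes of period one, and a prime refers to the variables $x_2,\dots,x_d$. Write the current of a source as $(s^2g_1,sg_2,\dots,sg_d)$. Its constraint is then $\sum_j\partial_j^*g_j=0$, independently of $s$.

The solution of \eqref{local} is the sum of two terms. One is the gradient of the Dirichlet potential of $\rho$. The other has zero divergence at the interior nodes, so it is obtained from the current by inverting the local version of the componentwise operator \eqref{hodge}. On a translate of $I_1$ let $\mathcal D=\partial_1^*\partial_1$ act on interior nodes and $\mathcal N=\partial_1\partial_1^*$ on intervals. The kernel of $\mathcal N$ consists of the constants. The first component of the local solution is
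\[
w_1=s^2(\mathcal N+s^2\Delta'_\ell)^{-1}g_1+\partial_1(\mathcal D+s^2\Delta'_\ell)^{-1}\rho .
\]
For $j\ge2$ we have $w_j/s=(\mathcal D+O(s^2))^{-1}g_j+\partial_j(\mathcal D+s^2\Delta_\ell')^{-1}\rho$. An edge with nonzero weight has both endpoints in the interior of the box. On such edges, as $s\to0$,
\[
w_1\to(\Delta'_\ell)^{-1}\langle g_1\rangle+\partial_1\mathcal D^{-1}\rho,\qquad
w_j/s\to\mathcal D^{-1}(g_j+\partial_j\rho).
\]
So, after its components $j\ge2$ are divided by $s$, the $J\times(J+1)$ matrix $\mathcal B$ has a limit $\mathcal B_0$.

Let $\mathcal B_0(g,\rho)=0$. Lemma \ref{scalar} in the variable $x_1$ gives $g_j=-\partial_j\rho$ for $j\ge2$. The constraint becomes $\partial_1^*g_1=\Delta'\rho$. Hence the mean of $\rho$ over a period in $x_1$ is the constant $\bar\rho$, and we can write $\rho=\bar\rho+\partial_1^*e$ with $e$ periodic. Then $g_1-\Delta'e$ does not depend on $x_1$. Adding a function of $x'$ to $e$, we arrange that
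\[
\rho=\bar\rho+\partial_1^*e,\qquad g_1=\bar g_1+\Delta'e .
\]
Let $x_c$ be the centre of $I_1$. On $I_1+j$ we have $\partial_1\mathcal D^{-1}\partial_1^*e=e-\langle e\rangle$ and $\partial_1\mathcal D^{-1}1=x_c+j-x_1$. The first component of $\mathcal B_0(g,\rho)=0$ therefore reads
\begin{equation}\label{first}
B'\big(\bar g_1+\Delta'\langle e\rangle\big)+e-\langle e\rangle
+\bar\rho\Big(x_c-x_1+\sum_jj\,\chi^1(x_1-j)\Big)=0 .
\end{equation}
Applying $\langle\cdot\rangle$ and then $\pi'$ gives
\begin{equation}\label{balance}
\pi'(B'1)\,\bar g_1+\theta_1\bar\rho=0 .
\end{equation}

If $\bar\rho=0$, then $\bar g_1=0$, and the mean of \eqref{first} gives $B'\Delta'\langle e\rangle=0$. So $\langle e\rangle$ is constant, $e=\langle e\rangle$, and the source vanishes. Since $\ker\mathcal B_0\neq\{0\}$, this kernel is one-dimensional and its generator has $\bar\rho\ne0$. By \eqref{balance} it has $\bar g_1\ne0$. In particular $\mathcal B_0$ has full row rank, so these properties persist for small $s>0$.
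\end{proof}

\begin{theorem}\label{boxes}
Let $d=2$ or $3$. For overlapping boxes as above, the data are unstable, and Theorem \ref{main} applies, in each of the following cases.
\begin{enumerate}
\item[(a)] The Yee scheme with $\theta_1\cdots\theta_d\ne0$, for all $L$ outside the zero set of a nonzero polynomial. The mesh may be uniform.
\item[(b)] The Yee scheme with Boolean weights and $\nu$ layers of mesh cells added on every side, $1\le\nu<\min_im_i$, for all choices of the $m_1+\dots+m_d$ mesh widths outside the zero set of a nonzero polynomial.
\item[(c)] N\'ed\'elec elements on any fixed periodic product mesh, with boxes and weights as in (b), for an open and dense set of continuous periodic positive definite matrix coefficients $(\varepsilon,\mu^{-1})$, in the uniform norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $i$, let $\mathbf e_i$ be the unit vector, and let a prime refer to the variables other than $x_i$. For periodic $\varphi(x')$ the pair $(\varphi\mathbf e_i,0)$ is a source, and its local solutions are $((\Delta_\ell')^{-1}\varphi)\mathbf e_i$. Hence $\mathcal B(\varphi\mathbf e_i,0)=(B'\varphi)\mathbf e_i$. Put $c_i=\pi'(B'1)>0$. By Lemma \ref{scalar} there is a $\varphi$ with $B'(1-\Delta'\varphi)=c_i$. So $\mathcal S$ contains a source with means $(\mathbf e_i,0)$ and image $c_i\mathbf e_i$.

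Each $c_i$ is a rational function of $L$, homogeneous of degree two and independent of $L_i$. If these $d$ functions coincided they would be constant, which is impossible. So the $c_i$ are not all equal when $L$ lies outside a proper algebraic set.

Writing currents as $(L_ig_i)_i$ identifies the sources with a fixed space, on which $\mathcal B$ is a $J\times(J+1)$ matrix rational in $L$. Its signed maximal minors form a kernel vector, which spans the kernel whenever it is nonzero. Let $(g^*,\rho^*)$ be the corresponding source. The means $\bar\rho^*,\bar g^*_1,\dots,\bar g^*_d$ are rational in $L$, and by Lemma \ref{limit} none of them vanishes identically. So all are nonzero outside a proper algebraic set.

For $L$ outside both sets, $\dim\mathcal S=d+1$, and we have found $d+1$ elements of $\mathcal S$ with independent means. The data are therefore regular, and
\[
\CC=\operatorname{diag}(c_1,\dots,c_d),\qquad\bb=-\CC\bar g^*/\bar\rho^* .
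\]
No component of $\bb$ vanishes and $\CC$ is not a multiple of the identity. Lemma \ref{criterion} applies.

(b) Here $\delta_i^+$ and $\delta_i^-$ are the sums of the first $\nu$ and the last $\nu$ mesh widths of a period. Since $\nu<m_i$, the widths can be chosen so that all offsets are nonzero. By (a), some mesh is unstable. The function $\Phi$ of Remark \ref{algebraic} is thus a nonzero rational function of the mesh widths.

(c) Openness follows from the continuity of $\Phi$. On the given mesh, apply vertex quadrature to coefficients that are diagonal and constant on each element. This yields diagonal element matrices with one arbitrary positive entry for each direction. In particular it yields the matrices $M,W$ of an unstable Yee mesh from (b). These matrices are limits of exactly integrated ones: use continuous bumps inside each element that concentrate at its vertices, plus a small multiple of the identity. So $\Phi\ne0$ for one admissible pair $(\varepsilon,\mu^{-1})$. On the segment joining any admissible pair to this one, $\Phi$ is a nonzero rational function and has finitely many zeros. This proves density.
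\end{proof}

In every case of Theorems \ref{caisarkis} and \ref{boxes} with unstable data, the worst-case iteration count of RAS is at least $cn^2$. For AS it is $O(n)$, and for the modified restricted method of Theorem \ref{cure} it is $O(n\log n)$. All three methods use the same local problems.

\end{document}
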